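# Uniform-in-time propagation of chaos for Second-Order Consensus-Based Optimization: finite variance, arbitrary inertia, and a consensus criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second-order Consensus-Based Optimization (CBO), $J$ particles with mass $m$ and friction $\gamma$ are accelerated towards a weighted mean of their positions. We prove that they follow their mean-field limit for all time with mean-square error $O(J^{-1})$, with the supremum in time inside the expectation. This holds for every mass, every inverse temperature $\alpha$ and every initial law of finite variance. For a bounded Lipschitz objective $f$, it suffices that the noise strength satisfies $7\sigma^2(\tau+\alpha\operatorname{osc}f)\le\gamma$, where $\tau=1$ for anisotropic and $\tau=d$ for isotropic noise. The earlier theorem of Ha, Hoffmann and Kim needs at least eight moments, and a mass and a noise that are exponentially small in $\alpha\operatorname{osc}f$.

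We then allow unbounded objectives and the range $\sigma^2\tau<2\gamma$, which does not involve $\alpha$. There, a mean-field solution with bounded second moments is approximated in probability, uniformly in time, if and only if it reaches consensus. The rate is again the Monte Carlo rate. Finally, we construct rotating mean-field solutions, which show that the dependence of our noise condition on $\alpha\operatorname{osc}f$ has the optimal order.

## 1 Introduction

### 1.1 Global Optimization by a Swarm with Inertia

Consider the problem of minimizing a possibly non-convex function $f:\mathbf R^d\to\mathbf R$ using only its values. CBO [4] moves a swarm towards the weighted mean
$$\mathcal M_\alpha(\mu)=\frac{\int xe^{-\alpha f(x)}\mu(dx)}{\int e^{-\alpha f(x)}\mu(dx)} .$$
Its second-order version, which Grassi and Pareschi [5] derived from Particle Swarm Optimization, is
$$dX^j_t=V^j_t\,dt,\qquad m\,dV^j_t=-\gamma V^j_t\,dt-(X^j_t-M_t)\,dt+\sigma S(X^j_t-M_t)\,dW^j_t, \tag{1.1}$$
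for $j=1,\dots,J$, with $M_t=\mathcal M_\alpha\big(\frac1J\sum_k\delta_{X^k_t}\big)$. The noise is isotropic, $S(x)=|x|I_d$, or anisotropic, $S(x)=\operatorname{diag}(x)$. We set $\tau=d$ in the first case and $\tau=1$ in the second. The mean-field copies solve
$$d\bar X^j_t=\bar V^j_t\,dt,\qquad m\,d\bar V^j_t=-\gamma\bar V^j_t\,dt-(\bar X^j_t-\bar M_t)\,dt+\sigma S(\bar X^j_t-\bar M_t)\,dW^j_t, \tag{1.2}$$
with $\bar M_t=\mathcal M_\alpha(\operatorname{Law}\bar X^j_t)$. To transfer long-time results from (1.2) to the algorithm, one needs an error bound that is uniform in time. The key parameter is
$$\beta=\alpha(\sup f-\inf f),$$
which is large in the regime relevant to optimization.

### 1.2 Known Results

The closest result is due to Ha, Hoffmann and Kim [1, Theorem 3.1; Theorem 2.1 in the revised version]. For bounded Lipschitz $f$ they prove
$$\sup_{t\ge0}\mathbf E\big[|X^j_t-\bar X^j_t|^2+|V^j_t-\bar V^j_t|^2\big]\le C/J. \tag{1.3}$$
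In both versions, the initial law has a finite moment of some order $p$, and the parameter conditions imply
$$p\ge8,\qquad p>e^\beta/3,\qquad m<2/p,\qquad \gamma^2>3m/2,\qquad \sigma^2\tau(1+e^\beta)<\gamma/3. \tag{1.4}$$
They leave open the relaxation of these conditions and the case of unbounded objectives.

### 1.3 Why the Moment Argument Does Not Directly Extend

The restrictions (1.4) have three sources.

*A random Lipschitz constant.* The stability estimate for $\mathcal M_\alpha$ involves the empirical variances. These are controlled by concentration inequalities, which need high moments.

*The Lyapunov functional.* The decay of those moments is proved with a position–velocity functional whose remainders are absorbed only at small mass and high friction.

*The quadratic norm.* Subtracting a weighted mean can enlarge an $L^2$ norm by a factor of order $e^{\beta/2}$. In $L^p$ with $p\approx\beta$ this factor is bounded, but working in $L^p$ appears to demand still more moments.

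### 1.4 Literature Context

**First-order CBO.** Finite-time rates are proved in [7]. Uniform-in-time estimates for modified dynamics appear in [3, 8, 9]. The original dynamics is treated by Gerber, Hoffmann, Kim and Vaes [2], for noise exponentially small in $\beta$. From [2] we take the plan of closing Sznitman's synchronous coupling [12] with a Grönwall coefficient that is integrable in time. The factor $1+e^{\beta/p}$ already occurs in the moment decay rates of [2] and of the revised [1]. Our regularity assumption on $e^{-\alpha f}$ is that of [3].

**Second-order models.** See [6] for the zero-inertia limit and [10, 11] for finite-horizon approximation. The condition $\sigma^2\tau<2\gamma$ is the classical mean-square stability condition for an oscillator with white-noise stiffness [13].

### 1.5 Our Contributions

1. **Propagation of chaos (Theorem 3.1).** We prove a pathwise form of (1.3) for all masses and all initial laws of finite variance, with $\sigma^2$ of order $\gamma/(\tau+\beta)$. The constant in the position error stays bounded as $m\to0$.
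2. **A consensus criterion (Theorem 3.2).** For $\sigma^2\tau<2\gamma$ we determine exactly which bounded mean-field solutions are approximated uniformly in time. Corollary 3.3 gives a sufficient condition on the data for unbounded objectives.
3. **Optimality (Theorem 3.4).** Estimate (1.3) can fail when $\sigma^2$ is a large constant times $\gamma/\beta$.

**Future directions.** For unbounded objectives we bound the error truncated at $1$, not its full second moment. Our counterexample is planar, isotropic and overdamped. We do not optimize the dependence of the prefactor on $\alpha$.

**Plan of the paper.** Section 2 fixes the setting and Section 3 states the results. Section 4 proves them using the auxiliary results of Section 5. Appendix A examines the remaining hypotheses.

## 2 Mathematical Setting

Let $m,\gamma,\alpha>0$ and $\sigma\ge0$. Systems (1.1) and (1.2) share their independent Brownian motions and their initial data. The data are i.i.d. with law $\bar\rho_0$ and independent of the Brownian motions.

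### 2.1 Notation

For a family $x=(x^j)_{j\le J}$ put
$$\langle x\rangle=\tfrac1J\sum_jx^j,\qquad x^\circ=x-\langle x\rangle,\qquad |x|_p=\langle|x|^p\rangle^{1/p}.$$
The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $*$ denotes convolution on $[0,\infty)$. We write $\bar X$ for one mean-field copy and set
$$\delta X=X-\bar X,\qquad \delta V=V-\bar V,\qquad \widehat{\mathcal E}_t=|\delta X_t|_2^2+|\delta V_t|_2^2,$$
$$U^j=X^j-M,\qquad \bar U^j=\bar X^j-\bar M,\qquad s_t=\|\bar U_t\|_2,\qquad \chi_p=p-2+\tau .$$
A matrix $\Sigma$ is *dominated* by a vector $D$ if $\|\Sigma\|_{\rm op}\le|D|$ and $\|\Sigma\|_{\rm F}^2\le\tau|D|^2$. For both types of noise, $S(x)-S(y)$ is dominated by $x-y$.

### 2.2 Assumptions

**Assumption 1.** The function $f$ is bounded below, and $w=e^{-\alpha(f-\inf f)}\in(0,1]$ is $L$-Lipschitz. The law $\bar\rho_0$ has a finite second moment.

This is assumed throughout. It allows all Lipschitz objectives that are bounded below, and also, for example, the Rastrigin function.

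The coefficients of (1.1) are locally Lipschitz and $|M_t|\le\max_j|X_t^j|$. Hence (1.1) has a unique global solution, with locally bounded second moments. Solutions of (1.2) are also understood to have locally bounded second moments.

### 2.3 Weighted Centering and the Impulse Response

Define
$$Z_t=\langle w(X_t)\rangle,\qquad \pi^j_t=w(X^j_t)/Z_t,\qquad P_tx=x-\langle\pi_tx\rangle .$$
The operator $P_t$ annihilates constant families, and $U_t=P_tX_t$. Its norms satisfy
$$\|P_t\|_{p\to p}\le1+Z_t^{-1/p},\qquad \|P_t\|_{2\to2}^2\le|\pi_t|_2^2=1+\frac{|w(X_t)^\circ|_2^2}{Z_t^2}\le\cosh^2\frac\beta2 . \tag{2.1}$$
The first bound is Jensen's inequality together with $\pi_t^j\le1/Z_t$. The second follows from $|P_tx|_2^2=|x^\circ|_2^2+|\langle(\pi_t-1)x^\circ\rangle|^2$. For the last, $(1-w)(w-e^{-\beta})\ge0$ gives $\langle w^2\rangle\le(1+e^{-\beta})Z_t-e^{-\beta}\le Z_t^2\cosh^2(\beta/2)$.

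The same bounds hold on $L^p(\Omega)$ for the mean-field objects
$$\bar Z_t=\mathbf Ew(\bar X_t),\qquad\bar\pi_t=w(\bar X_t)/\bar Z_t,\qquad\bar P_t\xi=\xi-\mathbf E[\bar\pi_t\xi].$$

Let $g$ solve $mg''+\gamma g'+g=0$ with $g(0)=0$ and $g'(0)=1/m$. The solution of $dx=v\,dt$, $m\,dv=-(\gamma v+x)dt+d\xi$ is
$$x_t=y_t+\int_0^tg(t-s)\,d\xi_s,\qquad y_t=(mg'+\gamma g)(t)\,x_0+mg(t)\,v_0 . \tag{2.2}$$
We call $y$ the *free solution*. For $0\le\kappa\le\kappa_0:=\min\{\gamma/(2m),1/\gamma\}$,
$$G_\kappa:=\int_0^\infty e^{\kappa t}g(t)^2dt=\frac1{2(\gamma-m\kappa)(1-\gamma\kappa/2+m\kappa^2/4)} . \tag{2.3}$$
Indeed, $h=e^{\kappa t/2}g$ solves $mh''+(\gamma-m\kappa)h'+(1-\gamma\kappa/2+m\kappa^2/4)h=0$. Integrating this equation against $h'$ and against $h$ gives (2.3). It also shows that $g$ and $mg'$ are bounded in $L^2(e^{\kappa t}dt)$, uniformly for bounded $m$.

A triple $(p,K,\kappa)$ with $p\ge2$, $K\ge1$ and $0<\kappa\le\kappa_0$ is *admissible* if
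$$\vartheta:=\sigma^2\chi_pK^2G_\kappa<1 .$$
Since $G_0=1/(2\gamma)$ for every mass, such a $\kappa$ exists whenever $\sigma^2\chi_pK^2<2\gamma$. For $m$ in a bounded set, one $\kappa$ works and keeps $\vartheta$ bounded away from $1$.

### 2.4 Proof Strategy

**Step 1: A Volterra inequality.** By (2.2), the consensus force displaces all particles equally, so $P_t$ removes it. The noise then feeds back through the kernel $g^2$, whose integral does not depend on $m$.

**Step 2: A mixed norm.** We measure errors by $\mathbf E|\cdot|_p^2$. A large exponent in the particle index controls $P_t$, while the exponent in probability stays equal to two.

**Step 3: A sampling inequality.** Lemma 5.6 replaces the random Lipschitz constant by a deterministic one, at a mean-square cost $O(J^{-1})$. No concentration estimate for the variance is needed.

## 3 Main Results

### 3.1 Uniform-in-Time Propagation of Chaos

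**Theorem 3.1.** *Let $f$ be bounded and suppose that*
$$7\sigma^2(\tau+\beta)\le\gamma\qquad\text{or}\qquad\sigma^2\tau\cosh^2(\beta/2)<2\gamma . \tag{3.1}$$
*Then (1.2) has a unique global solution, and for all $J\ge1$ and $j\le J$,*
$$\mathbf E\sup_{t\ge0}\Big(|X^j_t-\bar X^j_t|^2+m^2|V^j_t-\bar V^j_t|^2\Big)\le\frac{C_{\rm MFL}}J . \tag{3.2}$$
*The constant depends only on $\gamma,\sigma,\tau,\beta,L$ and on upper bounds for $m$ and the variance of $\bar\rho_0$.*

**Remark 1.** The last inequality in (1.4) implies the second alternative in (3.1). Thus Theorem 3.1 contains the propagation-of-chaos theorem of [1]. Appendix A shows that finite variance cannot be dropped and that the constant $2\gamma$ cannot be increased.

### 3.2 The Consensus Criterion

We say that a solution of (1.2) *reaches consensus* if $\operatorname{Var}\bar X_t\to0$.

**Theorem 3.2.** *Let $\sigma^2\tau<2\gamma$, with $f$ possibly unbounded. Consider a global solution of (1.2) with $\sup_t\mathbf E(|\bar X_t|^2+|\bar V_t|^2)<\infty$.*

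*(a) If it reaches consensus, there is $C<\infty$ such that*
$$\mathbf E\Big[1\wedge\sup_{t\ge0}\widehat{\mathcal E}_t\Big]\le C/J\qquad\text{for all }J\ge1 .$$

*(b) If it does not, there is $c>0$ such that*
$$\limsup_{t\to\infty}\mathbf E\big[1\wedge\widehat{\mathcal E}_t\big]\ge c\qquad\text{for all }J\ge2 .$$

**Corollary 3.3 (Unbounded objectives).** *There is $C_0=C_0(m,\gamma)\ge1$ with the following property. Let $\bar\rho_0$ be supported in $\{|x|+|v|\le R_0\}$, where $R_0>0$, and put*
$$\beta_0=1+\alpha\Big(\max_{|x|\le C_0R_0}f-\inf f\Big).$$
*If $7\sigma^2(\tau+\beta_0)\le\gamma$, then (1.2) has a unique global solution, and it falls under case (a) of Theorem 3.2.*

### 3.3 Optimality of the Noise Condition

**Theorem 3.4.** *Let $d=2$ and let the noise be isotropic. There are absolute constants $m_0,\sigma_0,C_*>0$ such that the following holds whenever $m\le m_0\gamma^2$ and $0<\sigma^2\le\sigma_0^2\gamma$. There exist a smooth radial $f$, constant outside a compact set, with*
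$$\sigma^2\beta\le C_*\gamma,$$
*and a law $\bar\rho_0$ with eight finite moments, for which the mean-field law rotates rigidly and has positive spatial variance. For these data, the left side of (1.3) is bounded below by a positive constant independent of $J\ge2$.*

In this setting, consider the largest value of $\sigma^2$ up to which (1.3) holds for all data with $\beta\le b$. For large $b$ it lies between $\gamma/(7(2+b))$ and $C_*\gamma/b$.

## 4 Proofs of the Main Results

All the upper bounds rest on one coupling estimate. Put
$$A_\kappa=\int_0^\infty e^{\kappa t}s_t^2\,dt .$$

**Proposition 4.1.** *Let $(p,K,\kappa)$ be admissible with $A_\kappa<\infty$, and let $z>0$ and $T\ge0$. Let $\zeta$ be a stopping time such that $Z_t\ge z$ for $t<\zeta$ and $\|P_t\|_{p\to p}\le K$ for $T\le t<\zeta$. Then*
$$\mathbf E\Big\langle\sup_{t\le\zeta}\big(|\delta X_t|^2+m^2|\delta V_t|^2\big)\Big\rangle\le C/J ,$$
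*with $C$ independent of $J$ and $\zeta$. If $T=0$, then $C$ depends only on $\gamma,\kappa,z,L$ and on upper bounds for $\sigma^2\tau$, $A_\kappa$ and $(1-\vartheta)^{-1}$.*

*Proof.* **Step 1: The consensus error.** Since $X^j-\bar M=\delta X^j+\bar U^j$, we have $M-\bar M=\langle\pi\,\delta X\rangle+r$, where
$$Zr=\big\langle(w(X)-w(\bar X))\bar U\big\rangle+\big\langle w(\bar X)\bar U\big\rangle .$$
The variables $w(\bar X^j_t)\bar U^j_t$ are i.i.d., and they are centered by the definition of $\bar M_t$. So the last average has $L^2$ norm at most $s_t/\sqrt J$.

For the first average, apply Lemma 5.6 with $a^j=|\bar U^j_t|$ and $b^j=|w(X^j_t)-w(\bar X^j_t)|\le1\wedge L|\delta X^j_t|$. Since $2(1+\sqrt2)^2<12$, we obtain
$$\mathbf E\big[|r_t|^2\mathbf 1_{t<\zeta}\big]\le\frac{s_t^2}{z^2}\Big(4L^2\,\mathbf E\big[|\delta X_t|_2^2\mathbf 1_{t<\zeta}\big]+\frac{12}J\Big). \tag{4.1}$$

**Step 2: The force error.** Let $D=U-\bar U$ and $\Sigma^j=S(U^j)-S(\bar U^j)$, so that $\Sigma^j$ is dominated by $D^j$. Set
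$$N^j_t=\sigma\int_0^tg(t-s)\mathbf 1_{s<\zeta}\Sigma^j_s\,dW^j_s .$$
On $\{t<\zeta\}$, formula (2.2) gives $\delta X^j_t=N^j_t+g*(M-\bar M)(t)$. The last term does not depend on $j$. Therefore, on this event,
$$D_t=P_t\,\delta X_t-r_t=P_tN_t-r_t . \tag{4.2}$$

**Step 3: Closure.** Define
$$u(t)=\mathbf E\big[|D_t|_p^2\mathbf 1_{t<\zeta}\big],\qquad n(t)=\mathbf E|N_t|_p^2,\qquad I(t)=\int_0^te^{\kappa s}u(s)\,ds .$$
For fixed $J$, the function $u$ is locally bounded. Lemma 5.1 gives $n\le\sigma^2\chi_p\,g^2*u$.

The errors start from zero and satisfy $m\,d\delta V^j=-\gamma\,\delta V^jdt-D^jdt+\sigma\Sigma^jdW^j$. By Lemma 5.3 and $|D|_2\le|D|_p$,
$$\mathbf E\Big\langle\sup_{s\le t\wedge\zeta}\big(|\delta X_s|^2+m^2|\delta V_s|^2\big)\Big\rangle\le CI(t). \tag{4.3}$$
Combining (2.1) with (4.1)–(4.3) yields
$$\sqrt{u(t)}\le\big(K+z^{-1/p}\mathbf 1_{t<T}\big)\sqrt{n(t)}+Cs_t\sqrt{I(t)+1/J}.$$
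Apply Lemma 5.2 with $a=C^2e^{\kappa t}s_t^2$ and $b=a/J$. It gives $I(\infty)\le C/J$, and (4.3) concludes the proof. ∎

### 4.1 Proof of Theorem 3.1

We always have $Z_t,\bar Z_t\ge z:=e^{-\beta}$, so Lemma 5.4 gives well-posedness.

Under the first alternative in (3.1), take $p=2+\beta$ and $K=1+e$. Then $\chi_p=\tau+\beta$ and $K^2<14$. Under the second, take $p=2$ and $K=\cosh(\beta/2)$. In both cases $\sigma^2\chi_pK^2<2\gamma$, and (2.1) bounds the norms of $P_t$ and $\bar P_t$ by $K$ at all times.

Choose an admissible $\kappa$. Proposition 5.5 with $T=0$ bounds $A_\kappa$. Proposition 4.1 with $T=0$ and $\zeta=\infty$, together with exchangeability, gives (3.2). All constants are uniform for bounded $m$ by Section 2.3. ∎

### 4.2 Proof of Theorem 3.2

Fix an admissible triple $(2,K,\kappa)$ with $K>1$, and put
$$c_*=\limsup_{t\to\infty}\mathbf E\big[1\wedge\tfrac12|\bar X^1_t-\bar X^2_t|^2\big].$$

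**Step 1: Consensus holds if and only if $c_*=0$.** Consensus clearly implies $c_*=0$. Conversely, let $c_*=0$. Since $w$ is bounded and Lipschitz, $\operatorname{Var}w(\bar X_t)\to0$. Since $w$ is continuous and positive, the moment bound gives $\inf_t\bar Z_t>0$. By (2.1), $\|\bar P_t\|_{2\to2}\le K$ for large $t$. Proposition 5.5 now gives $A_\kappa<\infty$, and $\bar X_t$ converges to a deterministic point $x_\infty$, almost surely and in $L^2$.

**Step 2: Proof of (a).** Let $c_*=0$. The paths of $\bar X^j$ are bounded, so $\xi^j=\inf_tw(\bar X^j_t)$ is positive. Put $z=\frac13\mathbf E\xi^1$ and choose $\varepsilon\in(0,z)$ with $1+4\varepsilon^2/z^2<K^2$. Choose $T$ so large that
$$\eta^j=\sup_{t\ge T}|w(\bar X^j_t)-w(x_\infty)|^2$$
has mean at most $\varepsilon^2/2$. By (2.1), Proposition 4.1 applies to
$$\zeta=\inf\{t\ge0:Z_t\le z\}\wedge\inf\{t\ge T:|\pi_t|_2\ge K\}.$$
It gives $\mathbf E\sup_{t\le\zeta}\widehat{\mathcal E}_t\le C/J$.

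The families $(\xi^j)$ and $(\eta^j)$ are i.i.d. and bounded. By the inequalities of Chebyshev and Markov, the event
$$\langle\xi\rangle\ge2z,\qquad\langle\eta\rangle\le\varepsilon^2,\qquad L\sup_{t\le\zeta}|\delta X_t|_2\le\varepsilon$$
has probability at least $1-C/J$. On this event, every finite $t\le\zeta$ satisfies $Z_t\ge2z-\varepsilon>z$. If also $t\ge T$, then
$$|w(X_t)^\circ|_2\le|w(X_t)-w(x_\infty)|_2\le2\varepsilon,$$
so $|\pi_t|_2<K$. By continuity, $\zeta=\infty$ on this event. Therefore
$$\mathbf E\Big[1\wedge\sup_t\widehat{\mathcal E}_t\Big]\le\mathbf P(\zeta<\infty)+\mathbf E\sup_{t\le\zeta}\widehat{\mathcal E}_t\le C/J .$$

**Step 3: Proof of (b).** Let $c_*>0$ and fix $J\ge2$. By Lemma 5.7, almost surely either $|X^\circ_t|_2\to0$ or $|X_t|_2+|V_t|_2\to\infty$.

On the first event, use $\widehat{\mathcal E}_t^{1/2}\ge|\bar X_t^\circ|_2-|X^\circ_t|_2$. On the second, $\widehat{\mathcal E}_t\to\infty$ in probability, because the mean-field copies are bounded in $L^2$. Hence
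$$\mathbf E[1\wedge\widehat{\mathcal E}_t]\ge\mathbf E\big[1\wedge|\bar X^\circ_t|_2^2\big]-o(1)\qquad(t\to\infty).$$
Now $|\bar X^\circ|_2^2=J^{-2}\sum_{j,k}\frac12|\bar X^j-\bar X^k|^2$, and $x\mapsto1\wedge x$ is concave. The upper limit of the right side is therefore at least $(1-1/J)c_*\ge c_*/2$. ∎

### 4.3 Proof of Corollary 3.3

Take $z=e^{-\beta_0}$, $p=2+\beta_0$ and $K=1+e$. Choose $\kappa=\kappa(m,\gamma)\in(0,\kappa_0]$ with $\gamma K^2G_\kappa/7<1$. This triple is admissible.

We have $\bar Z_0\ge ez$. By Lemma 5.4, there is a unique solution up to $t_*=\inf\{t:\bar Z_t\le z\}$. Its $p$-th moments are locally bounded, and $\|\bar P_t\|_{p\to p}\le K$ for $t<t_*$. By (2.2),
$$\bar U_t=\bar P_t(y_t+N_t),\qquad N_t=\sigma\int_0^tg(t-s)S(\bar U_s)\,dW_s ,$$
where $y$ is the free solution. Apply Lemmas 5.1 and 5.2 with
$$u=\|\bar U\|_p^2,\qquad n=\|N\|_p^2,\qquad a=0,\qquad b=K^2e^{\kappa t}\|y_t\|_p^2 .$$
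They give $\int_0^{t_*}e^{\kappa t}s_t^2dt\le C(m,\gamma)R_0^2$. Since $\sigma^2\tau\le\gamma$, Lemma 5.3 yields
$$\mathbf E\sup_{t\le t_*}|\bar X_t|^2\le\tfrac12C_0^2R_0^2$$
for a constant $C_0\ge1$ that depends only on $m$ and $\gamma$. This is our choice of $C_0$.

Markov's inequality now gives $\bar Z_t\ge\frac12e^{1-\beta_0}>z$ for finite $t\le t_*$. Thus $t_*=\infty$ and $A_\kappa<\infty$. Proposition 5.5(ii) gives bounded moments and consensus. ∎

### 4.4 Proof of Theorem 3.4

We prescribe a rotating consensus point and then find an objective that produces it. The idea is that particles far from the swarm left it long ago, so their direction records an earlier phase of the rotation.

Rescaling time by $\gamma$ replaces $(m,\gamma,\sigma^2)$ by $(m/\gamma^2,1,\sigma^2/\gamma)$, so we take $\gamma=1$. Identify $\mathbf R^2$ with $\mathbf C$. We fix a small absolute constant $\omega>0$, then $m_0\le1$, and then $\sigma_0\le1/4$. Put $p=1/(2\sigma^2)\ge8$ and $u_*=(1+i\omega)^{-1}$.

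**Step 1: A rotating process.** Write $g_m$ for $g$, and let $g_0(t)=e^{-t}$. Since $\|g_m\|^2_{L^2}=\frac12$ and $\int_0^\infty g_me^{-t}dt=\frac1{m+2}$, we have $\|g_m-g_0\|_{L^2}^2=\frac m{m+2}$. For $m\ge0$ and a two-sided planar Brownian motion, consider
$$U^m_t=u_*e^{i\omega t}+\sigma\int_{-\infty}^tg_m(t-s)|U^m_s|\,dW_s .$$
Here $\chi_p=p$. By Lemma 5.1, the right side is a contraction with constant $\frac12$ on adapted processes with norm $\sup_t\|\cdot\|_p$. The same lemma shows that the fixed points satisfy
$$\|U^m_t\|_p\le2,\qquad\|U^m_t-U^0_t\|_p\le2\sqrt m,\qquad\|U^0_0-u_*\|_2\le2\sigma . \tag{4.4}$$
Brownian increments are invariant under time shifts and rotations. By uniqueness, the law of $e^{-i\omega t}U^m_t$ does not depend on $t$. For $m=0$ this process solves (5.1) below, so Lemma 5.8 applies to $\nu_\sigma=\operatorname{Law}U^0_0$.

For $m>0$, let $\hat g=\int_0^\infty g_me^{-i\omega t}dt=(1+i\omega-m\omega^2)^{-1}$, and define
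$$\bar M_t=\frac{u_*e^{i\omega t}}{\hat g-1},\qquad\bar X_t=\bar M_t+U^m_t .$$
Then $|\bar M_t|\le2/\omega$ and
$$\bar X_t=\int_{-\infty}^tg_m(t-s)\big(\bar M_s\,ds+\sigma|\bar X_s-\bar M_s|\,dW_s\big).$$
Define $\bar V_t$ by the same formula with $g_m'$ in place of $g_m$. The pair $(\bar X,\bar V)$ satisfies the two equations in (1.2) with this prescribed $\bar M$. Its law rotates rigidly and has finite $p$-th moments, and $\operatorname{Var}\bar X_t=\sigma^2\mathbf E|U_0^m|^2>0$.

It remains to find a radial weight $\tilde w>0$ with
$$\mathbf E[\tilde w(\bar X_0)U^m_0]=0 . \tag{4.5}$$
By rotation, $f=-\alpha^{-1}\log\tilde w$ then satisfies $\mathcal M_\alpha(\operatorname{Law}\bar X_t)=\bar M_t$ for all $t$.

**Step 2: Three annuli.** We use $\varepsilon$, $\mathcal V$ and $\psi$ from Lemma 5.8. For $k=0,1,2$, let
$$\ell_k=\frac{2\pi}\omega\Big(1+\frac k3\Big),\qquad e_k=e^{-i\omega\ell_k},\qquad a_k=e^{\ell_k}e_k .$$
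The $e_k$ are the cube roots of unity. Let $b_k:\mathbf C\to[0,1]$ be smooth and radial. We take it equal to $1$ where $\big||x|-|\bar M_0+a_k|\big|\le2$, and equal to $0$ where this quantity is at least $3$.

Let $\mathcal G=\{|U^m_0-U^0_0|\le1\}$. By (4.4), for $m_0$ small,
$$\mathbf P(\mathcal G^c)\le(2\sqrt m)^p\le e^{-(8\pi/\omega+1)/\sigma^2}.$$
Note that $\mathcal V(\ell_k)\le8\pi/\omega$. On $\mathcal G\cap\{|U^0_0-a_k|<1\}$ we have $b_k(\bar X_0)=1$. So (5.2) gives, for small $\sigma$,
$$B_k:=\mathbf Eb_k(\bar X_0)\ge\tfrac12e^{-(\mathcal V(\ell_k)+\varepsilon/600)/\sigma^2}. \tag{4.6}$$

Suppose that $b_k(\bar X_0)>0$. Then $\big||U^m_0|-e^{\ell_k}\big|\le3+4/\omega$, while $e^{\ell_k}\ge e^{2\pi/\omega}$. For small $\omega$ this has three consequences:

- $|e^{-\ell_k}U_0^m|\le2$.
- On $\mathcal G$, the point $U_0^0=e^{r+i\theta}$ satisfies $|r-\ell_k|\le\omega^2$.
- If in addition $\psi<1/200$, then $|e^{i\theta}-e^{-i\omega r}|=\sqrt{2\psi}<1/10$, and hence $|e^{-\ell_k}U^m_0-e_k|\le1/5$.

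By (5.3) and (4.6), the event that $b_k(\bar X_0)>0$ and the last bound fails has probability $o(B_k)$ as $\sigma\to0$, uniformly in $m\le m_0$. For $\sigma_0$ small, therefore,
$$v_k:=\frac{\mathbf E[b_k(\bar X_0)U^m_0]}{B_ke^{\ell_k}}\qquad\text{satisfies}\qquad|v_k-e_k|\le\tfrac14 .$$

**Step 3: The objective.** Every unit vector has scalar product at least $\frac12$ with some $e_k$, hence at least $\frac14$ with some $v_k$. The convex hull of the $v_k$ thus contains the closed disc of radius $\frac14$. Write $-u_*/4=\sum_k\lambda_kv_k$ as a convex combination, and set
$$\tilde w=\frac14+\sum_{k=0}^2\frac{\lambda_k}{B_ke^{\ell_k}}\,b_k .$$
Since $\mathbf EU^m_0=u_*$, identity (4.5) holds. By (4.6),
$$\beta\le\log\big(1+4\max_kB_k^{-1}\big)\le C_*/\sigma^2 .$$
The final assertion follows from Theorem 3.2(b) and exchangeability. ∎

## 5 Auxiliary Results

### 5.1 Estimates for the Damped Oscillator

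The second inequality below is of the type proved by Zakai [14]. The first expresses the well-known 2-smoothness of $\ell^p$.

**Lemma 5.1.** *Let $p\ge2$ and let $k$ be a bounded deterministic kernel. Let $\Sigma^j$ and $D^j$ be progressively measurable, with $\Sigma^j$ dominated by $D^j$. Then $N^j_t=\sigma\int_0^tk(t-s)\Sigma^j_sdW^j_s$ satisfies*
$$\mathbf E|N_t|_p^2\le\sigma^2\chi_p\int_0^tk(t-s)^2\,\mathbf E|D_s|_p^2\,ds,\qquad\|N^j_t\|_p^2\le\sigma^2\chi_p\int_0^tk(t-s)^2\|D^j_s\|_p^2\,ds .$$

*Proof.* Fix $t$ and let $Y^j_r=\sigma\int_0^rk(t-s)\Sigma_s^jdW^j_s$. By localization and Fatou's lemma, we may assume that $Y$ is bounded. By Itô's formula, the drift of $|Y^j_r|^p$ is at most
$$\tfrac p2\sigma^2\chi_p\,k(t-r)^2|Y_r^j|^{p-2}|D_r^j|^2 .$$
Average over $j$ and use $\langle|Y|^{p-2}|D|^2\rangle\le|Y|_p^{p-2}|D|_p^2$. The function $(\varepsilon+\cdot)^{2/p}$ is concave, so the drift of $(\varepsilon+|Y_r|_p^p)^{2/p}$ is at most $\sigma^2\chi_pk(t-r)^2|D_r|_p^2$. Take expectations and let $\varepsilon\to0$.

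For the second inequality, use Hölder's inequality in $\Omega$ instead, and differentiate $(\varepsilon+\mathbf E|Y^j_r|^p)^{2/p}$. ∎

By passing to the limit, the lemma also holds for integrals over $(-\infty,t]$.

**Lemma 5.2.** *Let $(p,K,\kappa)$ be admissible and $K',T\ge0$. Let $u,n,a,b\ge0$ be functions on $[0,t_*)$, with $u$ locally bounded and $a,b$ integrable. Put $I(t)=\int_0^te^{\kappa s}u(s)ds$, and suppose that*
$$n\le\sigma^2\chi_p\,g^2*u,\qquad\sqrt u\le(K+K'\mathbf 1_{t<T})\sqrt n+e^{-\kappa t/2}\sqrt{aI+b}.$$
*Then $I(t_*)\le C\|b\|_{L^1}\exp(C\|a\|_{L^1})$, with $C$ independent of $t_*$ and of the four functions. If $T=0$, then $C$ depends only on an upper bound for $(1-\vartheta)^{-1}$.*

*Proof.* Let $\varepsilon=(1-\vartheta)/2$, so that $(1+\varepsilon)\vartheta\le1-\varepsilon$. Young's inequality gives
$$u\le(1+\varepsilon)K^2n+2(1+\varepsilon^{-1})\big(K'^2\mathbf 1_{t<T}\,n+e^{-\kappa t}(aI+b)\big).$$
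By Fubini's theorem, $K^2\int_0^te^{\kappa s}n\,ds\le\vartheta I(t)$. Also $n(t)\le\sigma^2\chi_p\|g\|_\infty^2I(t)$. Hence
$$\varepsilon I(t)\le2(1+\varepsilon^{-1})\int_0^t\big((a+C'\mathbf 1_{s<T})I+b\big)ds,$$
and Grönwall's inequality applies. ∎

**Lemma 5.3.** *Let $dx=v\,dt$ and $m\,dv=-\gamma v\,dt-D\,dt+\sigma\Sigma\,dW$, with $\Sigma$ dominated by $D$. For $\kappa>0$ and any stopping time $\zeta$,*
$$\mathbf E\sup_{t\le\zeta}\big(|x_t-x_0|^2+m^2|v_t|^2\big)\le C\,\mathbf E\Big[m^2|v_0|^2+\int_0^\zeta e^{\kappa t}|D_t|^2dt\Big],$$
*where $C=3(4+\gamma^{-2})(1+\kappa^{-1}+4\sigma^2\tau)$. Moreover, $x_t$ converges almost surely on $\{\int_0^\infty e^{\kappa t}|D_t|^2dt<\infty\}$.*

*Proof.* Put
$$H_t=mv_t+\gamma(x_t-x_0)=mv_0-\int_0^tD\,ds+\sigma\int_0^t\Sigma\,dW .$$
Then $x_t-x_0=m^{-1}\int_0^te^{-\gamma(t-s)/m}H_sds$. It follows that $\gamma|x_t-x_0|\le\sup_{s\le t}|H_s|$ and $m|v_t|\le2\sup_{s\le t}|H_s|$. Bound the two integrals in $H$ by the inequalities of Cauchy–Schwarz and Doob. On the stated event both integrals converge, so $H_t$ and $x_t$ converge. ∎

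### 5.2 Existence and Decay for the Mean-Field Process

**Lemma 5.4.** *For $z>0$, equation (1.2) with $\bar M_t$ replaced by $\mathbf E[w(\bar X_t)\bar X_t]/\max\{\bar Z_t,z\}$ has a unique global solution. It is the unique solution of (1.2) for as long as $\bar Z_t\ge z$.*

*Proof.* For a continuous path $\mu$, let $X^\mu$ solve the globally Lipschitz equation obtained by setting $\bar M=\mu$. On a bounded time interval,
$$\|X^\mu_t\|_2^2\le C\Big(1+\int_0^t|\mu|^2ds\Big),\qquad\|X^\mu_t-X_t^{\mu'}\|_2^2\le C\int_0^t|\mu-\mu'|^2ds .$$
Let $(\Gamma\mu)_t$ be the modified weighted mean of $X_t^\mu$. By Assumption 1 and Cauchy–Schwarz,
$$|(\Gamma\mu)_t|\le z^{-1}\|X^\mu_t\|_2,\qquad|(\Gamma\mu-\Gamma\mu')_t|\le C(1+\|X^\mu_t\|_2)\|X^\mu_t-X^{\mu'}_t\|_2 .$$
The Picard iterates are therefore locally bounded and converge. Uniqueness follows from Grönwall's inequality. It also holds for (1.2) itself, since any solution has $\bar Z_t$ bounded below on compact intervals. ∎

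**Proposition 5.5.** *Let $(p,K,\kappa)$ be admissible, and consider a global solution of (1.2).*

*(i) If $\bar Z_t\ge z>0$ for all $t$ and $\|\bar P_t\|_{p\to p}\le K$ for $t\ge T$, then $A_\kappa\le C\operatorname{Var}\bar\rho_0$. For $T=0$, the constant is uniform for bounded $m$.*

*(ii) If $A_\kappa<\infty$, then $\mathbf E\sup_t(|\bar X_t|^2+|\bar V_t|^2)<\infty$, and $\bar X_t$ converges almost surely and in $L^2$ to a deterministic point.*

*Proof.* (i) The process $\bar X$ need not lie in $L^p$, so we first subtract a process that carries its heavy tail. Let $y$ be the free solution with the centered initial data. Let $Q$ solve the equations in (1.2) with those data and with $\bar M\equiv0$, so that
$$Q_t=y_t+\sigma\int_0^tg(t-s)S(Q_s)\,dW_s .$$
Itô's isometry and $\sigma^2\tau G_\kappa\le\vartheta$ give
$$\int_0^\infty e^{\kappa t}\|Q_t\|_2^2dt\le\frac1{1-\vartheta}\int_0^\infty e^{\kappa t}\|y_t\|_2^2dt\le C\operatorname{Var}\bar\rho_0 .$$
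By (2.2), $\bar X=c+Q+N$, where $c$ is deterministic and
$$N_t=\sigma\int_0^tg(t-s)\big(S(\bar U_s)-S(Q_s)\big)dW_s .$$
The matrix $S(\bar U)-S(Q)$ is dominated by $D:=\bar U-Q=N+c-\bar M$. Thus $(N,\dot N)$ is an Itô process started at zero, whose coefficients are bounded by $C(1+|N|+|\dot N|)$ on compact time intervals. All its moments are therefore locally bounded.

From $\bar U=\bar P\bar X$ we get $D=\bar PN-\mathbf E[\bar\pi Q]$, and hence
$$\|D_t\|_p\le(K+z^{-1/p}\mathbf 1_{t<T})\|N_t\|_p+z^{-1/2}\|Q_t\|_2 .$$
Lemmas 5.1 and 5.2, with $a=0$, give $\int_0^\infty e^{\kappa t}\|D_t\|_p^2dt\le C\operatorname{Var}\bar\rho_0$. Finally, $s_t\le\|D_t\|_p+\|Q_t\|_2$.

(ii) Lemma 5.3 with $D=\bar U$ gives the moment bound and the convergence. The limit is deterministic because $\operatorname{Var}\bar X_t\le s_t^2$ and $\liminf_ts_t=0$. ∎

### 5.3 A Sampling Inequality

**Lemma 5.6.** *Let $a^1,\dots,a^J\ge0$ be i.i.d. with $\|a^1\|_2=s<\infty$. There is a random variable $R\ge0$ with $\mathbf ER^2\le2s^2/J$ such that*
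$$\langle ab\rangle\le\sqrt2\,s\,|b|_2+R\qquad\text{simultaneously for all }b\in[0,1]^J .$$

*Proof.* Put $F(u)=\mathbf P(a^1>u)$, $F_J(u)=\langle\mathbf 1_{a>u}\rangle$ and $B(v)=\langle\mathbf 1_{b>v}\rangle$. Define
$$R=\int_0^\infty(F_J(u)-2F(u))_+\,du .$$
The layer-cake formula gives
$$\langle ab\rangle\le\int_0^\infty\!\!\int_0^1F_J(u)\wedge B(v)\,dv\,du\le R+\int_0^\infty\!\!\int_0^1(2F(u))\wedge B(v)\,dv\,du .$$
Write $x\wedge y=\int_0^\infty\mathbf 1_{x>r}\mathbf 1_{y>r}dr$ and apply Cauchy–Schwarz in $r$. Since
$$\iint F(u)\wedge F(u')\,du\,du'=s^2,\qquad\iint B(v)\wedge B(v')\,dv\,dv'=|b|_2^2,$$
the last double integral is at most $\sqrt2\,s|b|_2$.

When $F>0$ we have $(F_J-2F)_+\le(F_J-F)^2/(4F)$. Also $(F_J-2F)_+\le F_J$ and $F(u)\le s^2/u^2$. Consequently
$$\mathbf ER\le\int_0^\infty\min\Big\{\frac1{4J},\frac{s^2}{u^2}\Big\}du=\frac s{\sqrt J}.$$
Let $R^{(j)}$ be the value of $R$ when $a^j$ is replaced by an independent copy $\tilde a^j$. Then $|R-R^{(j)}|\le|a^j-\tilde a^j|/J$. The Efron–Stein inequality [15, Theorem 3.1] gives
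$$\operatorname{Var}R\le\tfrac12\sum_j\mathbf E|R-R^{(j)}|^2\le s^2/J .\qquad∎$$

### 5.4 Long-Time Behavior of a Finite Swarm

**Lemma 5.7.** *Let $\sigma^2\tau<2\gamma$ and fix $J$. Almost surely, either $|X^\circ_t|_2\to0$ or $|X_t|_2+|V_t|_2\to\infty$.*

*Proof.* Let $\mathcal C=\{|X^\circ_t|_2\to0\}$ and $\mathcal B_R=\{|x|_2+|v|_2\le R\}$. Fix an admissible triple $(2,K,\kappa)$ with $K>1$. Constants in this proof may depend on $J$.

**Step 1: Local stability.** We claim that for each $R'$ there is $\eta\in(0,1]$ such that $\mathbf P(\mathcal C)\ge\frac12$ from every initial state $(x,v)\in\mathcal B_{R'}$ with $|x^\circ|_2+|v|_2\le\eta$.

Let $\zeta=\inf\{t:|X_t-\langle x\rangle|_2\ge\varepsilon\}$. For $t<\zeta$ we have $|w(X_t)-w(\langle x\rangle)|_2\le L\varepsilon$. By (2.1), $\|P_t\|_{2\to2}\le K$ for such $t$, provided $\varepsilon=\varepsilon(R')$ is small.

For $t<\zeta$ we also have $U_t=P_t(y_t+N_t)$. Here $y$ is the free solution from $(x^\circ,v)$, and $N^j_t=\sigma\int_0^tg(t-s)\mathbf 1_{s<\zeta}S(U^j_s)dW^j_s$. Lemmas 5.1 and 5.2, followed by Lemma 5.3, give
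$$\mathbf E\int_0^\zeta e^{\kappa t}|U_t|_2^2dt\le C\eta^2,\qquad\mathbf E\sup_{t\le\zeta}|X_t-\langle x\rangle|_2^2\le C\eta^2 .$$
Thus $\mathbf P(\zeta=\infty)\ge\frac12$ for small $\eta$. On this event $X_t$ converges by Lemma 5.3, and $\liminf_t|U_t|_2=0$. Since $|X^\circ|_2\le|U|_2$, the event $\mathcal C$ occurs.

**Step 2: Reaching the stable region.** Start in $\mathcal B_R$ and first remove the noise. Then $X^\circ$ is a free solution and $|U|_2\le\sqrt J|X^\circ|_2$. So $X^\circ$, $U$ and $V$ decay exponentially, uniformly over $\mathcal B_R$. The path stays in some $\mathcal B_{R'-1}$. With $\eta$ from Step 1, it satisfies $|X^\circ_T|_2+|V_T|_2\le\eta/2$ at some time $T=T(R)$.

Now restore the noise. While the state is in $\mathcal B_{R'}$, the velocities are bounded, so $t\mapsto S(U^j_t)$ is Lipschitz with a deterministic constant. Integration by parts bounds the stochastic integrals by $C\max_j\sup_{t\le T}|W^j_t|$, up to time $T$ or the exit from $\mathcal B_{R'}$.

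When this maximum is small enough, Grönwall's inequality keeps the path within $\eta/2$ of the noiseless one on $[0,T]$. This happens with positive probability. By Step 1 and the Markov property, $\mathbf P(\mathcal C)\ge q_R>0$ from every state in $\mathcal B_R$.

**Step 3: Zero–one law.** Let $T_n$ be the first visit to $\mathcal B_R$ at or after time $n$. On $\{T_n<\infty\}$ we have $\mathbf P(\mathcal C\mid\mathcal F_{T_n})\ge q_R$. By Lévy's theorem, the left side tends to $\mathbf 1_{\mathcal C}$. Hence, outside $\mathcal C$, the process almost surely leaves every $\mathcal B_R$ for good. ∎

### 5.5 Tail Estimates in a Rotating Frame

Let $B$ be a planar Brownian motion, and consider in $\mathbf C$
$$du=\big(1-(1+i\omega)u\big)dt+\sigma|u|\,dB . \tag{5.1}$$
Write $u=e^{r+i\theta}$ and set
$$\varepsilon=\omega^{3/2},\qquad\mathcal V(r)=2(r+e^{-r}-1),\qquad\psi=1-\cos(\theta+\omega r).$$
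The next lemma says that the tail of an invariant law concentrates near the spiral $\psi=0$.

**Lemma 5.8.** *Let $\omega>0$ be sufficiently small. Let $\nu_\sigma$ be invariant laws of (5.1) that converge weakly to $\delta_{u_*}$ as $\sigma\to0$, where $u_*=(1+i\omega)^{-1}$. For each $\ell\in[2\pi/\omega,4\pi/\omega]$ and all small $\sigma$,*
$$\nu_\sigma\big(|u-e^{(1-i\omega)\ell}|<1\big)\ge e^{-(\mathcal V(\ell)+\varepsilon/600)/\sigma^2}, \tag{5.2}$$
$$\nu_\sigma\big(|r-\ell|\le\omega^2,\ \psi\ge\tfrac1{200}\big)\le C_\omega\,e^{-(\mathcal V(\ell)+\varepsilon/300)/\sigma^2}. \tag{5.3}$$

*Proof.* Take $\omega\le1/5$, and put $q=1-e^{-r}$ and $c=1-\cos\theta$. In the coordinates $(r,\theta)$ the generator is $\mathcal L=F\cdot\nabla+\frac{\sigma^2}2\Delta$, with
$$F=(-q-e^{-r}c,\ -\omega-e^{-r}\sin\theta).$$

**Step 1: Lower bound.** We use the Freidlin–Wentzell bound for additive noise [16, Section 5.6]. For a piecewise smooth path $\varphi$ on $[0,T]$ and any $\eta>0$, it states that
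$$\liminf_{\sigma\to0,\ y\to\varphi_0}\sigma^2\log\mathbf P_y\Big(\sup_{t\le T}|(r_t,\theta_t)-\varphi_t|<\eta\Big)\ge-\frac12\int_0^T|\dot\varphi-F(\varphi)|^2dt .$$
Only the values of $F$ near the path matter here.

Let $\varphi$ go linearly from $\log u_*=O(\omega)$ to $(\omega,-\omega^2)$ in unit time. This costs $O(\omega^2)$. Then let it follow $\dot r=q$, $\theta=-\omega r$ until $r=\ell$. This costs
$$\int_\omega^\ell\Big[2q+2e^{-r}c+\frac{e^{-2r}}{2q}\big(c^2+(\omega+\sin\theta)^2\big)\Big]dr\le\mathcal V(\ell)+C\omega^2\log\frac1\omega ,$$
because $c^2\le2c\le\omega^2r^2$ and $|\sin\theta|\le\omega r$. The excess over $\mathcal V(\ell)$ is $o(\varepsilon)$ as $\omega\to0$. Start the process from $\nu_\sigma$, which concentrates at $u_*$. Invariance then gives (5.2).

**Step 2: A subsolution.** Let $\mathcal H(\xi)=F\cdot\xi+\frac12|\xi|^2$. For $r>0$ put $\Psi=q^2\psi$ and $\phi=\theta+\omega r$. Direct calculation gives
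$$\mathcal H(\nabla\mathcal V)=-2qe^{-r}c,\qquad\nabla\Psi=q\,(2e^{-r}\psi+q\omega\sin\phi,\ q\sin\phi),\qquad|\nabla\Psi|\le5q,$$
and
$$(F+\nabla\mathcal V)\cdot\nabla\Psi=2q(q-e^{-r}c)e^{-r}\psi-q^2e^{-r}\sin\phi\,\big(\omega(1+c)+\sin\theta\big).$$
We have $\psi\le2c+\omega^2r^2$, $|\sin\phi|\le|\sin\theta|+\omega r$ and $(2r^2+3r)e^{-r}\le3$. So the last expression is at most
$$q^2e^{-r}(4c+2|\sin\theta|)+3\omega^2q^2 .$$
Moreover, $\varepsilon(4c+2|\sin\theta|)\le2c+2\varepsilon^2$, since $\varepsilon\le\frac14$ and $\sin^2\theta\le2c$. For $\xi=\nabla(\mathcal V+\varepsilon\Psi)$, using $q^2\le q$, we obtain
$$\mathcal H(\xi)\le\big(2\varepsilon^2+3\varepsilon\omega^2+\tfrac{25}2\varepsilon^2\big)q^2\le18\varepsilon^2q^2,\qquad|\xi|\ge2q-\varepsilon\omega q^2\ge q .$$
Let $\lambda=1-40\varepsilon^2\ge\frac12$ and $\Phi=\lambda(\mathcal V+\varepsilon\Psi)$. Then
$$\mathcal H(\nabla\Phi)=\lambda\Big(\mathcal H(\xi)-\frac{1-\lambda}2|\xi|^2\Big)\le-\varepsilon^2q^2 .$$

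**Step 3: Upper bound.** Extend $\Phi$ by zero to $|u|\le1$, and put $\Lambda=e^{\Phi/\sigma^2}$. This function has a locally Lipschitz gradient and is smooth off the unit circle. The diffusion is non-degenerate near that circle, so Itô's formula applies. For $r>0$, the Laplacian $\Delta\Phi$ is bounded, and
$$\mathcal L\Lambda=\big(\sigma^{-2}\mathcal H(\nabla\Phi)+\tfrac12\Delta\Phi\big)\Lambda\le(C-\varepsilon^2q^2/\sigma^2)\Lambda .$$
This is at most $-\Lambda$ unless $q^2<(C+1)\sigma^2/\varepsilon^2$. In that region, for small $\sigma$, we have $r\le1$ and $\Phi\le5q^2$, so $\Lambda\le C_\omega$. Thus $\mathcal L\Lambda\le-\Lambda+C_\omega$ on both sides of the circle, and
$$\mathbf E_u\Lambda(u_t)\le e^{-t}\Lambda(u)+C_\omega .$$
Invariance and Jensen's inequality give $\nu_\sigma(\Lambda\wedge n)\le\nu_\sigma\big((e^{-t}\Lambda+C_\omega)\wedge n\big)$. Letting $t\to\infty$ and then $n\to\infty$ yields $\nu_\sigma(\Lambda)\le C_\omega$.

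On the set in (5.3), for small $\omega$,
$$\Phi\ge(1-40\omega^3)\big(\mathcal V(\ell)-2\omega^2+\varepsilon q^2/200\big)\ge\mathcal V(\ell)+\varepsilon/300 ,$$
because $\mathcal V(\ell)\le8\pi/\omega$ and $\omega^2=o(\varepsilon)$. Markov's inequality proves (5.3). ∎

## Appendix A. Necessity of the Remaining Hypotheses

**Finite variance.** Let $f$ be constant, $\sigma=0$ and $V^j_0=0$, and let $X_0^1$ be integrable. Then
$$\delta X^j_t=\big(1-(mg'+\gamma g)(t)\big)\big(\langle X_0\rangle-\mathbf EX^1_0\big).$$
Its mean square tends to $\operatorname{Var}(X^1_0)/J$. So finite variance is needed for (3.2). The rate $J^{-1}$ is also attained, in agreement with the lower bound in the revised version of [1].

**The bound $\sigma^2\tau<2\gamma$.** Suppose that $\sigma^2\tau>2\gamma$ and that $\bar\rho_0$ is not a point mass. Choose $\lambda>0$ with $\sigma^2\tau\int_0^\infty e^{-\lambda t}g^2dt=1$. Let $h\not\equiv0$ be the variance of the free solution, and let $v(t)=\operatorname{Var}\bar X_t$ for a global solution of (1.2).

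For any $f$, Itô's isometry gives $v\ge h+\sigma^2\tau\,g^2*v$. This forces $\int_0^\infty e^{-\lambda t}v\,dt=\infty$, so the solution does not have bounded second moments. Apart from the endpoint, the noise range of Theorem 3.2 is therefore the whole range in which such solutions can exist.

If in addition $f$ is constant, then $v_J(t)=\mathbf E|X^\circ_t|_2^2$ satisfies
$$v_J=(1-1/J)(h+\sigma^2\tau\,g^2*v_J),$$
so $\int_0^\infty e^{-\lambda t}v_J\,dt<\infty$. Since $(1-1/J)v\le2v_J+2\mathbf E|\delta X^1|^2$, we get $\sup_t\mathbf E|\delta X^1_t|^2=\infty$ for every $J\ge2$. Hence the constant $2\gamma$ in (3.1) cannot be increased.

## References

[1] S.-Y. Ha, F. Hoffmann, D. Kim. Uniform-in-time propagation of chaos for Second-Order Consensus-Based Optimization. arXiv:2605.20697. Revised as *Uniform-in-time propagation of chaos for Kinetic Consensus-Based Optimization*.

[2] N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for Consensus-Based Optimization. arXiv:2505.08669.

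[3] Y.-P. Choi, S. Lee, S. Song. A modified Consensus-Based Optimization model: consensus formation and uniform-in-time propagation of chaos. arXiv:2511.19116.

[4] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017).

[5] S. Grassi, L. Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. *Math. Models Methods Appl. Sci.* 31 (2021).

[6] C. Cipriani, H. Huang, J. Qiu. Zero-inertia limit: from Particle Swarm Optimization to Consensus Based Optimization. arXiv:2104.06939.

[7] N. Gerber, F. Hoffmann, U. Vaes. Mean-field limits for Consensus-Based Optimization and Sampling. arXiv:2312.07373.

[8] H. Huang, H. Kouhkouh. Uniform-in-time mean-field limit estimate for the Consensus-Based Optimization. arXiv:2411.03986.

[9] E. Bayraktar, I. Ekren, H. Zhou. Uniform-in-time weak propagation of chaos for consensus-based optimization. arXiv:2502.00582.

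[10] H. Huang, J. Qiu, K. Riedl. On the global convergence of Particle Swarm Optimization methods. arXiv:2201.12460.

[11] G. Borghi, H. Huang, D. Kim. Long-time stability and convergence of Particle Swarm Optimization. arXiv:2607.24696.

[12] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.

[13] R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[14] M. Zakai. Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. *Israel J. Math.* 5 (1967).

[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
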